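\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Local Decoding and Sublinear-Time Phase Retrieval of Spread Signals from Two or Five Coded Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noisy compressive phase retrieval when the measurements must be pixels of a few coded diffraction patterns, $y_l(\omega)=|\widehat{m_ls}(\omega)|^2+w_l(\omega)$. Here $s\in\C^n$ is the signal, the masks $m_l$ have entries of modulus at most one, and the noise is bounded but otherwise arbitrary. We design random masks for which the lost phase is \emph{locally decodable}: the complex field at a pixel can be estimated, with one global phase common to all pixels, by reading $\mathrm{polylog}(n)$ pixels. This holds with high probability for each fixed \emph{spread} signal, meaning one whose energy is not concentrated on $\mathrm{polylog}(n)$ entries. A sparse FFT run on top of the local decoder then finds a $K$-term approximation with sample and computational complexity $K\,\mathrm{polylog}(n)$. With five masks, the error is $1+\epsilon$ times the best $K$-term error, plus a term proportional to the noise and an inverse-polynomial term. With two masks, the additional relative error is any prescribed $\eta$, and the overhead, the required spread and the required signal-to-noise ratio are polynomial in $\log(n)/\eta$. The spread assumption cannot be removed: for arbitrary signals at polylogarithmic signal-to-noise ratio, $\Theta(\log n/\log\log n)$ masks are necessary and sufficient.
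\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

Yin, Lee, Pedarsani and Ramchandran \cite{YLPR} showed that most entries of a quantized $K$-sparse signal can be recovered from noisy intensities with $\OO(K\log^3n)$ measurements and operations. They design the measurement matrix freely, and offer this as a step toward constrained systems. A diffraction experiment allows much less freedom. One can put a mask next to the object, but the optics then applies a Fourier transform, and each new mask is a new experiment. We ask whether fast and robust recovery is still possible with a small, fixed number of masks.

Fix a dimension $d\ge1$. Let $G=\Z_N^d$, $n=N^d$ and $L=\lceil\log_2n\rceil$. Write $\ee(x)=\exp(2\pi\ii x)$, $\ip{\omega}{t}=\omega\cdot t/N \bmod 1$, and $\widehat f(\omega)=\sum_{t\in G}f(t)\ee(-\ip{\omega}{t})$. A \emph{mask} is a function $m:G\to\C$ with $|m(t)|\le1$. A signal $s:G\to\C$ and masks $m_1,\dots,m_r$ produce the \emph{patterns}
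\begin{equation}\label{eq:model}
y_l(\omega)=|\widehat{m_ls}(\omega)|^2+w_l(\omega),\qquad |w_l(\omega)|\le\nu,\qquad \omega\in G,\ 1\le l\le r.
\end{equation}
There is no oversampling. A measurement is one \emph{pixel} $y_l(\omega)$, and the decoder chooses which pixels to read non-adaptively. We write $\|\cdot\|$ for the $\ell_2$ norm. The mean intensity without a mask is $\|s\|^2$. We compare $\nu$ with this quantity, so our bounds account for any light that the masks absorb.

The signal and the number $\nu$ are fixed before the masks are drawn. The noise may depend on the signal and on all the randomness in the masks, but not on the further coins that the decoder uses to choose pixels. The decoder can look up any entry of a mask, and arithmetic operations and elementary functions have unit cost.

Let $s_{-K}$ be $s$ with its $K$ entries of largest modulus set to zero. The goal is a $K$-sparse $s'$ for which $\dist(s',s)=\min_{|u|=1}\|s'-us\|$ is close to $\|s_{-K}\|$. We fix a precision exponent $B\ge1$. Constants may depend on $d$ and $B$, and $n$ is assumed to be sufficiently large.

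\subsection{Main Contributions}

All our masks contain a common factor $\phi:G\to\C$ with independent entries uniform on the unit circle. Put $z=\phi s$ and $Z=\widehat z$. Knowing the field $Z$ is equivalent to knowing $s$.

A \emph{local decoder of cost $q$} takes a frequency $\omega$, reads at most $q$ pixels non-adaptively, and returns a number $\widetilde Z(\omega)$ after $\OO(q)$ operations. Its \emph{error} is
\begin{equation}\label{eq:local}
\min_{|u|=1}\Big(\frac1n\sum_{\omega\in G}|\widetilde Z(\omega)-uZ(\omega)|^2\Big)^{1/2}.
\end{equation}
The same phase $u$ must serve all frequencies, although each is decoded separately. The name is borrowed from locally decodable codes \cite{KT}.

Our main contribution is that a bounded number of masks admits local decoders of polylogarithmic cost. This needs no sparsity, no quantization and no randomness in the signal. It does need the signal to be spread over more than polylogarithmically many entries, which the signals of \cite{YLPR} are by a wide margin. A local decoder simulates access to a linear Fourier transform, so a sparse FFT can use it directly. Table~\ref{tab} summarizes the two resulting schemes.

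\begin{table}[h]
\centering
\caption{The two schemes, for $\|s\|_\infty\le\|s\|/\mathrm{polylog}(n)$, $\nu\le\|s\|^2/\mathrm{polylog}(n)$ and fixed $\epsilon,\eta>0$.}
\label{tab}
\small
\begin{tabular}{lcc}
\hline
 & five-mask & two-mask\\
\hline
cost of one local query & $\OO(\log^3n)$ & $\mathrm{polylog}(n)$\\
sample complexity & $\OO(K\log^{d+7}n)$ & $K\,\mathrm{polylog}(n)$\\
computational complexity & $\OO(K\log^{d+7}n)$ & $K\,\mathrm{polylog}(n)$\\
error beyond $(1+\epsilon)\|s_{-K}\|$ & $\mathrm{polylog}(n)\,(\nu/\|s\|+n^{-B}\|s\|)$ & $\OO(\eta\|s\|)$\\
\hline
\end{tabular}
\end{table}

The case $K=n$ is allowed. The two-mask scheme then approximates a spread complex signal in nearly linear time from $2n$ intensities, one more than the number of real unknowns.

\section{Related Work}

\subsection{Previous Works on Fast and on Masked Phase Retrieval}

With an unconstrained matrix, sublinear-time decoders are known for noiseless measurements \cite{SUPER,PhaseCode}, for noisy measurements \cite{YLPR,IVW}, and for approximately sparse signals \cite{Nakos,LiNakos}. PhaseCode \cite{PhaseCode} also has a noiseless variant built from cascades of masks and lenses.

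For coded diffraction patterns with i.i.d.\ random masks, PhaseLift was shown to succeed with polylogarithmically many masks \cite{CLS,GKK}. Huang and Li \cite{HuangLi} recently reached the optimal order for that model, where $\Omega(\log n)$ masks are needed \cite{GKK}. Bandeira, Chen and Mixon \cite{BCM} determine every signal from $\OO(\log n)$ designed masks by polarization. A constant number of designed masks suffices under non-vanishing conditions on the signal or its spectrum \cite{CESV,JEH}. These methods process entire patterns. So does the mask-free method of \cite{JOH}, which treats random supports of size up to $n^{1/2-\epsilon}$.

The closest work is that of Yapar, Pohl and Boche \cite{YPB}. They use four masks to recover selected Fourier coefficients and then apply compressed sensing. Their masks use one prescribed entry of the signal as a reference, so that entry must be non-zero, and the tolerance to noise depends on its size. A signal with unknown support has no such entry. We know of no earlier decoder for such signals that uses a bounded number of masks and is proved to be both sublinear and robust.

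Several of our ingredients are classical. Isolating an interference term by filtering a pattern is the principle of off-axis holography \cite{LU,Takeda}, and it was applied to separated parts of an unknown object in \cite{Leshem}. Passing relative phases along a graph of frequencies comes from \cite{CESV,BCM}. The last step of each scheme is phase-shifting holography; see \cite{LiuPoon} for the version with two exposures. What we add is a way to obtain $\OO(\log n)$ references from the unknown signal by hashing, and to make each carry the phase in a different direction. The logarithmically many masks of polarization then fit inside a single mask.

\subsection{Sparse FFT}

We use the following statement. It rests on the hashing method of \cite{GMS,HIKP,IK}, and we claim no novelty for it. Appendix~\ref{app:sfft} has a proof that covers every $N$.

\begin{lemma}\label{lem:sfft}
Let $1\le K\le n$ and $1/n\le\epsilon\le1$. There is a randomized algorithm that makes $\OO(\epsilon^{-2}KL^{d+4})$ non-adaptive queries to $\widehat f$, uses the same order of operations, and returns a $K$-sparse $f'$. For each $f:G\to\C$, with probability at least $1-n^{-2}$,
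\[
\|f'-f\|\le(1+\epsilon)\|f_{-K}\|+n^{-B}\|f\|.
\]
\end{lemma}

\section{Main Results}

\begin{theorem}[Five masks]\label{thm:five}
There is a constant $C_0$ with the following property. Let $0<\rho<1/2$ and $k=\lceil(C_0L^2/\rho)^{d+1}\rceil$. Let $s$ be any signal with more than $k$ non-zero entries, and put
\[
\Err=\frac{C_0L^4}{\sqrt\rho}\cdot\frac{\|s\|}{\|s_{-k}\|^2}\cdot\big(\nu+n^{-B}\|s\|^2\big).
\]
Let $1\le K\le n$ and $1/n\le\epsilon\le1$. With probability at least $1-\rho$, the five-mask scheme has both of the following properties.
\begin{enumerate}
\item[(a)] Its local decoder, of cost $\OO(L^3)$, has error at most $\Err$.
\item[(b)] Using $\OO(\epsilon^{-2}KL^{d+7})$ pixels and operations, it returns a $K$-sparse $s'$ with
\[
\dist(s',s)\le(1+\epsilon)\|s_{-K}\|+5\Err.
\]
\end{enumerate}
The masks do not depend on $K,\epsilon,\rho$ or $\nu$, and their entries have modulus $0$ or $1$.
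\end{theorem}

If the $k$ largest entries carry at most half of the energy, then $\Err=\OO(\rho^{-1/2}L^4(\nu/\|s\|+n^{-B}\|s\|))$.

\begin{theorem}[Two masks]\label{thm:two}
There is a constant $C_1$ with the following property. Let $1/n\le\eta<1/2$, $T=(L/\eta)^{C_1}$ and $1\le K\le n$. Suppose that $s\ne0$ and
\[
\|s\|_\infty^2\le\|s\|^2/T,\qquad \nu\le\|s\|^2/T.
\]
With probability at least $1-\eta$, the two-mask scheme designed for $\eta$ has both of the following properties.
\begin{enumerate}
\item[(a)] Its local decoder, of cost at most $T$, has error at most $\eta\|s\|$.
\item[(b)] Using $\OO(KT)$ pixels and operations, it returns a $K$-sparse $s'$ with
\[
\dist(s',s)\le\|s_{-K}\|+6\eta\|s\|.
\]
\end{enumerate}
\end{theorem}

The next theorem determines the order of the number of masks when the signal need not be spread.

\begin{theorem}[Arbitrary signals]\label{thm:all}
\leavevmode
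\begin{enumerate}
\item[(a)] Fix $b\ge1$ and let $1\le k\le L$. Consider $r$ random masks and any decoder, which may read all pixels. Suppose that $\dist(s',s)\le\|s\|/2$ holds with probability at least $1/2$ for every indicator $s$ of a $k$-element set and all noise with $\nu=\|s\|^2/L^b$. Then $rk=\Omega(L/\log L)$.
\item[(b)] With $\OO(L/\log L)$ masks in place of two, Theorem~\ref{thm:two} holds without the assumption on $\|s\|_\infty$.
\end{enumerate}
\end{theorem}

For the signal model of \cite{YLPR} we obtain the following.

\begin{corollary}\label{cor}
Let $d=1$. Let $s$ have exactly $K=\beta n^\delta$ non-zero entries, with $\beta>0$ and $\delta\in(0,1)$ fixed. Suppose that they lie in a fixed alphabet $\{a\varepsilon\,\ee(j/L_p):1\le a\le L_m,\ 0\le j<L_p\}$. Let the noise be independent, centered and sub-exponential with norm at most $\sigma$.
\begin{enumerate}
\item[(a)] If $\sigma=\OO(1)$, five masks recover $s$ exactly, up to a global phase, with probability $1-\OO(K^{-1/3})$, using $\OO(K\log^8n)$ pixels and operations.
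\item[(b)] Suppose that $\sigma=\OO(K)$, which allows a constant signal-to-noise ratio, and that a pixel can be read repeatedly with independent noise. Then two masks give relative error $\OO(1/\log n)$ with probability $1-\OO(1/\log n)$, using $K\,\mathrm{polylog}(n)$ readings and operations.
\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{app:five}--\ref{app:cor}. All guarantees hold for each fixed signal, not for all signals at once. We pay more logarithmic factors than the unconstrained design of \cite{YLPR}. The exponent $C_1$ is large, so Theorem~\ref{thm:two} is an asymptotic statement. We do not determine whether one mask suffices in Theorem~\ref{thm:two}, or fewer than five in Theorem~\ref{thm:five}.

\section{Five-mask Scheme}\label{sec:five}

We hash the signal into $\OO(L)$ bins and use the field of bin $0$ as a holographic reference. Its phase is unknown, and it changes from one frequency to another. The other bins let us follow this change along a short path from frequency $0$ to any requested frequency.

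\subsection{Design of Measurements}

\emph{Steps.} Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis of $G$. For each $j\le d$ and $0\le i<\lceil\log_2N\rceil$, draw a uniform $\beta_{ij}\in G$, and list both $\beta_{ij}$ and $2^i\mathbf b_j-\beta_{ij}$. Call the listed elements $\alpha_1,\dots,\alpha_J$, where $J=2d\lceil\log_2N\rceil=\Theta(L)$. Each is uniform on $G$. The binary digits of any $\omega$ give a path
\begin{equation}\label{eq:path}
0=\omega_0,\ \omega_1,\ \dots,\ \omega_\ell=\omega,\qquad \omega_j=\omega_{j-1}+\alpha_{i_j},\qquad \ell\le J.
\end{equation}

\emph{Bins.} Let $\T=\mathbb R/\Z$, and let $|x|_\T$ be the distance from $x$ to the nearest integer. Draw $\gamma\in G$ and $\theta\in\T$ uniformly, and put $h(t)=\ip{\gamma}{t}+\theta$. All these draws are independent of each other and of $\phi$. Let $\Delta=1/(200J)$. The bins are indexed by $a\in\{0,*,1,\dots,J\}$:
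\[
S_a=\{t:|h(t)-\xi_a|_\T\le\Delta\},\qquad \xi_0=0,\quad \xi_*=\tfrac17,\quad \xi_i=\tfrac37+10\Delta i\quad(1\le i\le J).
\]
They are disjoint. Let $S$ be their union, and let $c_a=\widehat{z\one_{S_a}}$ be the field of bin $a$.

\emph{Masks.} We use
\begin{align*}
m_1&=\phi\,\one_S,\\
m_2&=\phi\,\Big(\one_{S_0}+\sum_{i=1}^J\one_{S_i}\,\ee(-\ip{\alpha_i}{\cdot})\Big),\\
m_{3+l}&=\phi\,\big(\one_{G\setminus S_0}+\ee(l/3)\one_{S_0}\big),\qquad l=0,1,2.
\end{align*}
Under $m_2$, bin $i$ has the shifted field $c_i(\omega+\alpha_i)$, while bin $0$ keeps the field $c_0(\omega)$. Since $m_3=\phi$, the third pattern measures $|Z|^2$.

\subsection{Decoding Algorithm}

We write $\sgn x=x/|x|$, with $\sgn0=1$. Any other division by zero returns $0$.

\emph{Step 1: separating the bins.} We use a standard flat-top filter.

\begin{lemma}\label{lem:filter}
For $0<\Delta\le1/10$ there is an explicit $\psi(x)=\sum_{|j|\le W}a_j\ee(jx)$ with $W=\OO(L/\Delta)$, $\sum_j|a_j|=\OO(\sqrt L)$ and $|\psi|\le2$, such that
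\[
|\psi(x)-1|\le n^{-B-2}\ \text{ if }|x|_\T\le2\Delta,\qquad |\psi(x)|\le n^{-B-2}\ \text{ if }|x|_\T\ge4\Delta.
\]
\end{lemma}

Call the pairs $(*,0)$, $(1,*)$ and $(i,0)$, $1\le i\le J$, \emph{admissible}. For such a pair define
\[
\Psi_{ab}y(\omega)=\sum_{|j|\le W}a_j\,\ee(-j(\xi_a-\xi_b))\,y(\omega-j\gamma).
\]
This filter extracts the interference between bins $a$ and $b$.

\begin{lemma}\label{lem:sep}
Let $\Delta\le1/(200J)$. Let $f$ be supported on $S$, and put $f_a=f\one_{S_a}$. If $\big|y-|\widehat f|^2\big|\le\nu$ everywhere, then for every admissible pair and every $\omega$,
\[
\Big|\Psi_{ab}y(\omega)-\widehat{f_a}(\omega)\overline{\widehat{f_b}(\omega)}\Big|\le \OO(\sqrt L)\,\nu+n^{-B-1}\|f\|^2.
\]
\end{lemma}

Thus $\widetilde P_{ab}=\Psi_{ab}y_1$ and $\widetilde Q_i=\Psi_{i0}y_2$ estimate the products
\[
P_{ab}(\omega)=c_a(\omega)\overline{c_b(\omega)},\qquad Q_i(\omega)=c_i(\omega+\alpha_i)\overline{c_0(\omega)}.
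\]

\emph{Step 2: following the reference.} The products $Q_i(\omega)$ and $P_{i0}(\omega+\alpha_i)$ share the factor $c_i(\omega+\alpha_i)$. Their ratio therefore compares $c_0$ at two frequencies. Along the path \eqref{eq:path}, we compute
\begin{equation}\label{eq:chain}
\widetilde c_0(\omega)=\left|\frac{\widetilde P_{10}(\omega)\widetilde P_{*0}(\omega)}{\widetilde P_{1*}(\omega)}\right|^{1/2}\ \prod_{j=1}^{\ell}\frac{\sgn\widetilde Q_{i_j}(\omega_{j-1})}{\sgn\widetilde P_{i_j0}(\omega_j)}.
\end{equation}
Let $\mathcal X(\omega)$ be the list of the at most $2J+3$ true products whose estimates appear here. Put $u=\overline{\sgn c_0(0)}$, which does not depend on $\omega$.

\begin{lemma}\label{lem:chain}
Suppose that all $X\in\mathcal X(\omega)$ are non-zero and $\sum_{X}|\widetilde X-X|/|X|\le D\le1/10$. Then $|\widetilde c_0(\omega)-uc_0(\omega)|\le3D|c_0(\omega)|$.
\end{lemma}

\emph{Step 3: reading the field.} Expanding the squares shows that $\widetilde H=\frac13\sum_{l=0}^2\ee(l/3)y_{3+l}$ is within $\nu$ of $(Z-c_0)\overline{c_0}$. Evaluating everything at $\omega$, the local decoder returns
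\begin{equation}\label{eq:out}
\widetilde Z=\sqrt{\max(y_3,0)}\ \sgn Y,\qquad\text{where }\ Y=\widetilde c_0+\widetilde H\big/\,\overline{\widetilde c_0}.
\end{equation}
It applies $\OO(L)$ filters of length $\OO(L^2)$, so its cost is $\OO(L^3)$.

\emph{Step 4: sparse recovery.} Run the algorithm of Lemma~\ref{lem:sfft}, answering each query with $\widetilde Z$, and divide the output by $\phi$.

The danger is that a product on the path may be small. Each bin field turns out to have a bounded density in the complex plane. The inverse square of its modulus then has an only logarithmically divergent mean. For this reason the root-mean-square error is linear in the noise, up to logarithms.

\section{Two-mask Scheme}\label{sec:two}

We save three masks by accepting two approximations. First, we thin bin $i$ until the modulation $\ee(-\ip{\alpha_i}{t})$ is almost constant on it. Its shifted field is then predictable, and $m_2$ is not needed. Second, we attenuate the rest of the signal. The bins can then be separated in the same patterns that record the hologram.

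\subsection{Design of Measurements}

Keep $\phi$, $h$, the steps $\alpha_i$ and the formulas for $\xi_a$, but now take
\[
M=\lceil L^5/\eta^2\rceil,\qquad \Delta=M^{-20},\qquad \lambda=\Delta^{3/2}.
\]
Independently draw uniform $\alpha_0,\alpha_*\in G$, and a uniform $\theta_a\in\T$ for each bin. Redefine
\[
S_a=\{t:\ |h(t)-\xi_a|_\T\le\Delta,\ \ |\ip{\alpha_a}{t}+\theta_a|_\T\le\Delta\},
\]
and redefine $S$ and $c_a$ accordingly. Lemma~\ref{lem:sep} still applies, since thinning only shrinks the support. The masks are
\[
m_1=\tfrac12\phi\,(\one_S+\lambda),\qquad m_2=\tfrac12\phi\,(\one_S+\ii\lambda).
\]
With $R=\sum_ac_a$, the noiseless patterns satisfy $4y_1=|R+\lambda Z|^2$ and $4y_2=|R+\ii\lambda Z|^2$.

\subsection{Decoding Algorithm}

Draw $L^4$ independent uniform frequencies once, and use them for all queries. Let $\Lambda\ge0$ be such that $J\Delta^2\Lambda^2$ is the average of $4\max(y_1,0)$ over them. This is a rough estimate of $\|s\|$.

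Given $\omega$, compute $\widetilde c_0(\omega)$ from \eqref{eq:chain}, using
\[
\widetilde P_{ab}=\Psi_{ab}(4y_1),\qquad \widetilde Q_i=\ee(\theta_i)\widetilde P_{i0}.
\]
Then compute, at $\omega$,
\[
\widetilde R=\widetilde c_0+\sum_{a\ne0}\widetilde P_{a0}\big/\,\overline{\widetilde c_0},\qquad
\widetilde V=\frac{(4y_1-|\widetilde R|^2)-\ii\,(4y_2-|\widetilde R|^2)}{2\lambda}.
\]
These estimate $uR$ and $Z\overline R$. The output $\widetilde Z(\omega)$ is the point of the disc $\{|x|\le L\Lambda\}$ nearest to $\widetilde V/\,\overline{\widetilde R}$. The cost is $\OO(L^2/\Delta)$. Sparse recovery proceeds as in Step 4 above.

\appendix
\section*{Appendix}

\section{Notations and Probabilistic Tools}

The letters $c$ and $C$ denote positive constants that may change from line to line. Parseval's identity reads $\frac1n\sum_\omega|\widehat f(\omega)|^2=\|f\|^2$. For $f$ independent of $\phi$, Hoeffding's inequality and a union bound give
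\begin{equation}\label{eq:sup}
\max_\omega|\widehat{\phi f}(\omega)|\le C\sqrt L\,\|f\|\qquad\text{with probability at least }1-n^{-3}.
\end{equation}

The first tool shows that each bin receives its share of a spread signal.

\begin{lemma}\label{lem:hash}
Let $(p_t)_{t\in G}$ be a probability vector with $\max_tp_t\le\mu$. Let $h,h'$ be independent copies of the hash function of Section~\ref{sec:five}. For arcs $I,I'\subseteq\T$, put $X=\sum_tp_t\one\{h(t)\in I,\ h'(t)\in I'\}$. Then
\[
\PP\Big\{\big|X-|I||I'|\big|>\tfrac12|I||I'|\Big\}\le\frac{24\,\mu^{1/(d+1)}}{|I||I'|}.
\]
\end{lemma}

\begin{proof}
Each $h(t)$ is uniform and independent of $\gamma$, so $\E X=|I||I'|$. Let $t'-t$ have order $q$ in $G$. Given $h(t)$, the point $h(t')$ is uniform on a translate of $\frac1q\Z/\Z$. Hence both lie in $I$ with probability at most $|I|(|I|+1/q)$. The same holds for $h'$, so the indicators of $t$ and $t'$ in $X$ have covariance at most $3|I||I'|/q$.

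At most $q^d$ elements have order $q$. With $q_0=\mu^{-1/(d+1)}$, every $t$ therefore satisfies
\[
\sum_{t'}\frac{p_{t'}}{\mathrm{ord}(t'-t)}\le\frac1{q_0}+\mu\sum_{q\le q_0}q^{d-1}\le2\mu^{1/(d+1)}.
\]
So $\mathrm{Var}\,X\le6|I||I'|\mu^{1/(d+1)}$, and Chebyshev's inequality finishes the proof.
\end{proof}

The second tool shows that a field with random phases is rarely small.

\begin{lemma}\label{lem:small}
Let $X=\sum_tf(t)\phi(t)$ with $f\neq0$ fixed, and let $x>0$.
\begin{enumerate}
\item[(a)] If $\sum_t\min(|f(t)|,\tau)^2\ge v\ge8\tau^2>0$, then $\PP\{|X|^2\le xv\}\le Cx$.
\item[(b)] In all cases, $\PP\{|X|\le x\|f\|\}\le C\sqrt x$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a point of modulus $r$ in the plane, the characteristic function of $X$ equals $\chi(r)=\prod_t\mathsf J_0(|f(t)|r)$, where $\mathsf J_0$ is the Bessel function. We have $\mathsf J_0(r)=1-r^2/4+\OO(r^4)$ near zero, $|\mathsf J_0(r)|<1$ for $r>0$, and $\mathsf J_0(r)=\OO(r^{-1/2})$ at infinity. Hence $|\mathsf J_0(r)|\le(1+cr^2)^{-1/4}$ for an absolute $c>0$.

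(a) Let $\pi_t=8\min(|f(t)|,\tau)^2/v$. Then $0\le\pi_t\le1$ and $\sum_t\pi_t\ge8$. By Bernoulli's inequality, $1+c|f(t)|^2r^2\ge(1+cvr^2/8)^{\pi_t}$. Thus $|\chi(r)|\le(1+cvr^2/8)^{-2}$, whose integral over the plane is $\OO(1/v)$. By Fourier inversion, $X$ has a density bounded by $C/v$.

(b) Normalize $\|f\|=1$, so that $|\chi(r)|\le(1+cr^2)^{-1/4}$. Esseen's concentration inequality gives $\PP\{|\mathrm{Re}\,X|\le x\}\le Cx\int_0^{1/x}|\chi(r)|\,dr\le C\sqrt x$.
\end{proof}

\section{Proof of Theorem~\ref{thm:five}}\label{app:five}

\emph{Energy of the bins.} Let $\tau>0$ be the $k$th largest modulus of an entry of $s$, and put
\[
E=\sum_t\min(|s(t)|,\tau)^2=k\tau^2+\|s_{-k}\|^2,\qquad v=\Delta E.
\]
Apply Lemma~\ref{lem:hash} to each bin, with $p_t=\min(|s(t)|,\tau)^2/E\le1/k$, $|I|=2\Delta$ and $I'=\T$. Except with probability $CL^2k^{-1/(d+1)}\le\rho/4$,
\[
\sum_{t\in S_a}\min(|s(t)|,\tau)^2\ge v\qquad\text{for every }a.
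\]
Condition on such an $h$ and on the steps $\alpha_i$, so that only $\phi$ remains random in the masks. Since $v\ge\Delta k\tau^2\ge8\tau^2$, Lemma~\ref{lem:small}(a) applies to every $c_a(\omega)$ and every $Z(\omega)$. In particular, they are almost surely non-zero. Fields of different bins are independent, even at different frequencies.

By \eqref{eq:sup}, with probability at least $1-3n^{-3}$, the functions $|Z|$, $|c_0|$ and $|c_*|$ are everywhere at most $\Gamma=C\sqrt L\|s\|$. Call this event $\mathcal G$.

\emph{A pointwise bound.} Put $\nu_0=C\sqrt L(\nu+n^{-B}\|s\|^2)$. By Lemma~\ref{lem:sep}, this bounds the errors of all $\widetilde P_{ab}$ and $\widetilde Q_i$. It also bounds those of $\widetilde H$ and $y_3$. Define
\[
D(\omega)=\sum_{X\in\mathcal X(\omega)}\min(1,\nu_0/|X|),
\]
which does not depend on the realization of the noise. We drop the argument $\omega$ and work on $\mathcal G$.

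If $D\le1/10$, then Lemma~\ref{lem:chain} and \eqref{eq:out} give
\[
|Y-uZ|\le CD\big(|c_0|+|Z-c_0|\big)+C\nu_0/|c_0|\le C\Gamma D.
\]
The last step uses $\nu_0/|c_0|=|c_*|\,\nu_0/|P_{*0}|\le\Gamma D$. For any value of $D$, we also have
\[
|Z|\,|\sgn Y-\sgn(uZ)|\le2\min(|Z|,|Y-uZ|).
\]
The left side is thus at most $C\Gamma D$ both when $D\le1/10$ and when $D>1/10$. The modulus in \eqref{eq:out} differs from $|Z|$ by at most $\min(\sqrt{\nu_0},\nu_0/|Z|)$. Therefore, on $\mathcal G$,
\begin{equation}\label{eq:point}
|\widetilde Z-uZ|\le F:=C\Gamma D+\min(\sqrt{\nu_0},\nu_0/|Z|).
\end{equation}

\emph{The second moment.} Let $\kappa=\nu_0/v$. Since $v\le\|s\|^2$, we have $\kappa\ge n^{-B}$. Let $U,U'$ be independent and uniform on $[0,1]$. Their product has density $\ln(1/x)$, so for $0<x\le1$,
\[
\E\min(1,x/U)=x\big(1+\ln\tfrac1x\big),\qquad
\E\min\big(1,x/(UU')\big)=x\big(1+\ln\tfrac1x+\tfrac12\ln^2\tfrac1x\big).
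\]
For $x>1$ both expectations are at most $x$.

Each $X\in\mathcal X(\omega)$ involves the fields of two different bins. By Lemma~\ref{lem:small}(a), $|X|^2/v^2$ stochastically dominates $cUU'$, and $|Z|^2/v$ dominates $cU$. Consequently,
\[
\E\min(1,\nu_0/|X|)^2\le C\kappa^2L^2,\qquad
\E\min(\nu_0,\nu_0^2/|Z|^2)\le C\nu_0\kappa L\le C\kappa^2L\|s\|^2.
\]
There are $\OO(L)$ terms in $D$, and $v\ge c\|s_{-k}\|^2/L$. Minkowski's inequality now gives, for every $\omega$,
\[
(\E F^2)^{1/2}\le CL^{5/2}\kappa\|s\|\le CL^4\,\frac{\|s\|}{\|s_{-k}\|^2}\,(\nu+n^{-B}\|s\|^2).
\]
If $C_0$ is large enough, Markov's inequality shows that $\frac1n\sum_\omega F(\omega)^2\le\Err^2$ except with probability $\rho/4$. Together with \eqref{eq:point}, this proves (a).

\emph{From local decoding to sparse recovery.} Let $f$ be the inverse Fourier transform of $\widetilde Z$. The decoder never computes $f$. By Parseval's identity, $\|f-uz\|\le\Err$. Since $|\phi|=1$, it follows that $\|f_{-K}\|\le\|s_{-K}\|+\Err$. The vector $f$ is independent of the coins of the sparse FFT. So, except with probability $n^{-2}$, Lemma~\ref{lem:sfft} gives for $s'=f'/\phi$
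\begin{equation}\label{eq:reduce}
\|s'-us\|\le(1+\epsilon)(\|s_{-K}\|+\Err)+n^{-B}(\|s\|+\Err)+\Err\le(1+\epsilon)\|s_{-K}\|+5\Err.
\end{equation}
Here we used $n^{-B}\|s\|\le\Err$. Each query costs $\OO(L^3)$, which gives the stated complexity. Finally, $k<n$ implies $\rho>1/n$, so the failure probabilities sum to at most $\rho$. \qed

\section{Proof of Theorem~\ref{thm:two}}

The decoder commutes with rescaling, so assume $\|s\|=1$. Choose $C_1$ so that $T\ge\Delta^{-3(d+1)}$. Then
\[
1/n\le\|s\|_\infty^2\le\Delta^{3(d+1)},\qquad \nu\le\Delta^3.
\]

\emph{Energy of the bins.} Apply Lemma~\ref{lem:hash} with $p_t=|s(t)|^2$ to each bin. Apply it also, with $I'=\T$, to each arc in a partition of $\T$ into $1/\Delta$ equal arcs. Except with probability $CL\Delta$, we obtain
\begin{equation}\label{eq:energy}
2\Delta^2\le\|s\one_{S_a}\|^2\le6\Delta^2\ \text{ for all }a,\qquad
\sum_{t:\,h(t)\in I}|s(t)|^2\le15\Delta\ \text{ for all arcs with }|I|\le8\Delta.
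\end{equation}
Condition on all the mask randomness except $\phi$, and assume \eqref{eq:energy}.

\emph{The scale.} The mean of $|R+\lambda Z|^2$ over $G$ is $\|(\one_S+\lambda)s\|^2$, which lies in $[2J\Delta^2,CJ\Delta^2]$. By \eqref{eq:sup}, no value exceeds $CL$ times this mean, except with probability $n^{-3}$. Hoeffding's inequality then puts the average over $L^4$ random frequencies within ten percent of the mean, except with probability $n^{-3}$. Noise changes it by at most $4\Delta^3$. Using \eqref{eq:sup} once more, we get with probability $1-\OO(n^{-3})$ that
\begin{equation}\label{eq:scale}
1\le\Lambda\le C,\qquad \max_\omega|Z(\omega)|\le L\Lambda.
\end{equation}

\emph{Interference from the attenuated signal.} For an admissible pair, let
\[
N_{ab}=\Psi_{ab}\big(|R+\lambda Z|^2-|R|^2\big).
\]
Identity \eqref{eq:expand} in Appendix~\ref{app:lemmas} gives
\[
N_{ab}(\omega)=\sum_{t,t'}\big(\lambda\one_S(t)+\lambda\one_S(t')+\lambda^2\big)\,z(t)\overline{z(t')}\,\ee(-\ip{\omega}{t-t'})\,\psi\big(h(t)-h(t')-\xi_a+\xi_b\big).
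\]
The terms with $t=t'$ total at most $n^{-B-2}$ in modulus, because $|\xi_a-\xi_b|_\T\ge1/7$. The variables $\phi(t)\overline{\phi(t')}$, over ordered pairs $t\ne t'$, are orthonormal. When one of $t,t'$ is fixed, the factor $\psi$ is at most $n^{-B-2}$ in modulus unless the hash of the other lies in a certain arc of length $8\Delta$. Hence \eqref{eq:energy} gives
\begin{equation}\label{eq:interf}
\E|N_{ab}(\omega)|^2\le C\lambda^2\cdot L\Delta^2\cdot\Delta+C\lambda^4+Cn^{-2B-4}\le CL\Delta^6.
\end{equation}

\emph{Error of the predicted shift.} On $S_i$ we have $|\ee(-\ip{\alpha_i}{t})-\ee(\theta_i)|\le2\pi\Delta$. Therefore
\begin{equation}\label{eq:shift}
\E|c_i(\omega+\alpha_i)-\ee(\theta_i)c_i(\omega)|^2\le C\Delta^4.
\end{equation}

\emph{Good frequencies.} Call $\omega$ \emph{good} if the following hold along its path.
\begin{enumerate}
\item[(i)] All $|c_a(\omega_j)|$ and $|R(\omega)|$ lie in $[\Delta/M,M\Delta]$, and $|Z(\omega)|\le M$.
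\item[(ii)] $|N_{ab}|\le M\Delta^3$ for each of the $\OO(L)$ filter outputs that the decoder uses.
\item[(iii)] $|c_{i_j}(\omega_j)-\ee(\theta_{i_j})c_{i_j}(\omega_{j-1})|\le M\Delta^2$ for every $j$.
\end{enumerate}
These conditions do not involve the noise. For the lower bounds in (i), use Lemma~\ref{lem:small}(a) with $\tau=\|s\|_\infty$ and $v=2\Delta^2$. For the rest, use Markov's inequality with \eqref{eq:energy}, \eqref{eq:interf} and \eqref{eq:shift}. A union bound shows that each $\omega$ is good except with probability $CL^2/M^2$. So, except with probability $1/M$, the fraction of frequencies that are not good is at most $CL^2/M$.

\emph{Accuracy at a good frequency.} By Lemma~\ref{lem:sep} and (ii), each $\widetilde P_{ab}$ that is used has error at most $2M\Delta^3$. By (i) and (iii), each $\widetilde Q_i$ that is used has error at most $2M^2\Delta^3$. The true products have modulus at least $\Delta^2/M^2$. Thus each relative error is at most $2M^4\Delta$, and Lemma~\ref{lem:chain} applies with $D=M^5\Delta$.

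Each summand of $\widetilde R$ therefore equals the corresponding $uc_a$ with relative error $\OO(M^5\Delta)$. Summing over the $J+2$ bins and using (i),
\[
|\widetilde R-uR|\le M^7\Delta^2\le M^8\Delta|R|,\qquad \big||\widetilde R|^2-|R|^2\big|\le3M^8\Delta^3.
\]
Next we use the identity
\[
\frac{(|R+\lambda Z|^2-|R|^2)-\ii(|R+\ii\lambda Z|^2-|R|^2)}{2\lambda}=Z\overline R+\frac{1-\ii}2\,\lambda|Z|^2.
\]
It gives $|\widetilde V-Z\overline R|\le C(M^8\Delta^3+\nu)/\lambda+\lambda M^2\le CM^8\Delta^{3/2}$. Since $|R|\ge\Delta/M$ and $|Z|\le M$,
\[
\big|\widetilde V/\,\overline{\widetilde R}-uZ\big|\le CM^9\Delta^{1/2}=C/M.
\]

\emph{Conclusion.} By \eqref{eq:scale}, $uZ(\omega)$ lies in the disc onto which the decoder projects. The projection thus cannot increase the error at a good frequency, and it limits the error to $CL$ at every other frequency. It follows that
\[
\frac1n\sum_\omega|\widetilde Z(\omega)-uZ(\omega)|^2\le\frac C{M^2}+\frac{CL^4}M\le\eta^2,
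\]
which is (a). Part (b) is \eqref{eq:reduce} with $\epsilon=\eta$ and $\Err=\eta$. Its complexity is $\OO(\eta^{-2}KL^{d+4}\cdot L^2/\Delta)=\OO(KT)$. The total failure probability is at most $CL\Delta+1/M+\OO(n^{-2})\le\eta$. \qed

\section{Proof of Theorem~\ref{thm:all}}

(a) Fix a $k$-element set $A\subset G$. Each translate of $A$ meets at most $k^2$ translates, so we can choose at least $n/k^2$ pairwise disjoint ones. The noiseless pattern of $\one_{A+x}$ under a mask $m$ is
\[
\Big|\sum_{t\in A}m(t+x)\,\ee(-\ip{\omega}{t})\Big|^2.
\]
It depends on $x$ only through $k$ mask values. Round their real and imaginary parts toward zero, to multiples of $\nu/(4k^2)=1/(4kL^b)$. Every pixel changes by at most $\nu$, so the noise can produce the rounded patterns. The decoder then sees one of at most $(9L^{b+1})^{2rk}$ inputs.

Indicators of disjoint translates are at distance $\sqrt{2k}>\|s\|$. Once the masks and the decoder's coins are fixed, each input is therefore decoded successfully for at most one chosen translate. Averaging over the masks and coins gives $(9L^{b+1})^{2rk}\ge n/(2k^2)$, which proves (a).

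(b) This is polarization as in \cite{BCM}, with a different set of steps. Normalize $\|s\|=1$. Use the mask $\phi$, with pattern $y_0$. For each of the $\OO(L/\log L)$ steps $\alpha=L^i\mathbf b_j$ with $1\le L^i<N$, also use the masks
\[
\tfrac12\phi\,\big(1+\ee(l/3)\,\ee(-\ip{\alpha}{\cdot})\big),\qquad l=0,1,2,
\]
with patterns $y_{\alpha,l}$. Then $\frac43\sum_l\ee(-l/3)y_{\alpha,l}(\omega)$ is within $4\nu$ of $Z(\omega+\alpha)\overline{Z(\omega)}$.

The base-$L$ digits of $\omega$ give a path of $\OO(L^2)$ steps from $0$ to $\omega$. Let $\widetilde Z(\omega)$ be $\sqrt{\max(y_0(\omega),0)}$ times the product of the values of $\sgn$ of these estimates along the path. Put $u=\overline{\sgn Z(0)}$ and $\tau=(\eta/L)^8$. With $C_1$ large we have $\nu\le\tau^3$.

By \eqref{eq:sup}, we may assume $|Z|\le C\sqrt L$ everywhere, so that the error is everywhere $\OO(\sqrt L)$. If $|Z|\ge\tau$ on the whole path, the error at $\omega$ is at most $\sqrt\nu+CL^{5/2}\nu/\tau^2\le\eta/2$. By Lemma~\ref{lem:small}(b), this condition fails with probability at most $CL^2\sqrt\tau$. Except with probability $\eta/2$, it therefore fails for at most a fraction $CL^2\sqrt\tau/\eta$ of the frequencies. The mean square error is then at most $\eta^2/4+CL^3\sqrt\tau/\eta\le\eta^2$. Sparse recovery follows from \eqref{eq:reduce}. \qed

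\section{Proof of Corollary~\ref{cor}}\label{app:cor}

(a) With probability $1-\OO(1/n)$, all $5n$ noise values are $\OO(L)$. Apply Theorem~\ref{thm:five} with $\rho=K^{-1/3}$ and $\epsilon=1$. Then $k=\OO(L^4K^{2/3})\le K/2$, so $\|s\|^2$ and $\|s_{-k}\|^2$ are both $\Theta(K)$. Hence $\dist(s',s)=\OO(L^5K^{-1/3})=o(1)$. Rotate $s'$ so that its largest entry is positive, and round each entry to the alphabet or to zero. The alphabet is invariant under multiplication by $\ee(1/L_p)$, so the result equals $s$ up to a global phase.

(b) Take $\eta=1/L$ in Theorem~\ref{thm:two}. The spread condition holds because $\|s\|_\infty^2/\|s\|^2=\OO(1/K)$. Define each pixel as the average of $T^2L^2$ readings, and take these readings only for the requested pixels. By Bernstein's inequality, with probability $1-\OO(1/n)$ all $2n$ averaged noise values are $\OO(\sigma/(T\sqrt L))$. This is at most $\|s\|^2/T$, so the theorem applies. \qed

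\section{Proofs of Lemmas~\ref{lem:filter}, \ref{lem:sep} and \ref{lem:chain}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $C'$ be a large constant, $\varsigma=\Delta/\sqrt{C'L}$, and $g$ a standard Gaussian variable. Put $\psi_0(x)=\PP\{|x+\varsigma g|_\T\le3\Delta\}$. This function is within $2\exp(-C'L/2)$ of $1$ when $|x|_\T\le2\Delta$, and of $0$ when $|x|_\T\ge4\Delta$. Its Fourier coefficients are
\[
a_0=6\Delta,\qquad a_j=\frac{\sin(6\pi\Delta j)}{\pi j}\exp(-2\pi^2\varsigma^2j^2)\quad(j\ne0).
\]
Let $\psi$ be its truncation at $W=\lceil C'L/\Delta\rceil$. Since $\varsigma W\ge\sqrt{C'L}$, the omitted coefficients have total modulus at most $\exp(-C'L)$. Finally, $|a_j|\le\min(6\Delta,1/|j|)$ gives $\sum_{|j|\le W}|a_j|=\OO(\log L)=\OO(\sqrt L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For any $f:G\to\C$, expanding the square gives
\begin{equation}\label{eq:expand}
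\Psi_{ab}|\widehat f|^2(\omega)=\sum_{t,t'}f(t)\overline{f(t')}\,\ee(-\ip{\omega}{t-t'})\,\psi\big(h(t)-h(t')-\xi_a+\xi_b\big).
\end{equation}
If $a'=b'$, or if $a',b'\in\{1,\dots,J\}$, then $\xi_{a'}-\xi_{b'}$ is within $1/20$ of zero. The remaining ordered pairs have the differences
\[
\pm\tfrac17,\qquad \pm\big(\tfrac27+10\Delta i\big),\qquad \pm\big(\tfrac37+10\Delta i\big).
\]
These seven groups lie within $1/20$ of distinct multiples of $1/7$. Different groups are thus at least $3/70\ge10\Delta$ apart. Inside each of the last six groups, distinct differences are at least $10\Delta$ apart. So the difference of an admissible pair is at least $10\Delta$ from that of every other ordered pair.

It follows that the argument of $\psi$ in \eqref{eq:expand} is within $2\Delta$ of zero on $S_a\times S_b$, and at least $8\Delta$ from zero on the rest of $S\times S$. Replacing $\psi$ by $1$ or $0$ accordingly changes the sum by at most $n^{-B-2}\|f\|_1^2\le n^{-B-1}\|f\|^2$. The noise contributes at most $\nu\sum_j|a_j|$.
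\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
With the true products in \eqref{eq:chain}, the first factor is $|c_0(\omega)|$, and the $j$th ratio is $\sgn c_0(\omega_j)/\sgn c_0(\omega_{j-1})$. The formula then telescopes to $uc_0(\omega)$.

Write $\widetilde X=X(1+x_X)$. The ratio $\widetilde c_0(\omega)/(uc_0(\omega))$ has one factor for each $X$, of the form $|1+x_X|^{\pm1/2}$ or $(\sgn(1+x_X))^{\pm1}$. Each factor has a logarithm of modulus at most $2|x_X|$. The ratio is therefore within $\exp(2D)-1\le3D$ of $1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sfft}}\label{app:sfft}

The symbols $M$ and $\Delta$ are local to this proof. Let $M$ be the least integer with $M^d\ge C'KL^2/\epsilon^2$, for a large constant $C'$. Take $\psi$ from Lemma~\ref{lem:filter} with $\Delta=1/M$, and write $\Phi(x)=\prod_{i=1}^d\psi(x_i)=\sum_{j\in\Z^d}a'_j\ee(j\cdot x)$. We use the maximum distance on $\T^d$. Assume $f\ne0$, and put
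\[
\zeta=\frac{\epsilon\|f_{-K}\|+n^{-B}\|f\|}{3\sqrt K}.
\]
The algorithm does not need to know $\zeta$.

\emph{One round.} Draw a uniform invertible $d\times d$ matrix $\Sigma$ over $\Z_N$ and a uniform $\beta\in G$. Put $g(t)=\Sigma t/N\in\T^d$. The \emph{offsets} are $\beta$ and the $\OO(L)$ points $\beta+2^i\mathbf b_j$ with $0\le i\le\lceil\log_2N\rceil$ and $j\le d$. For every offset $\beta'$ and every \emph{bucket} $x\in(\frac1M\Z/\Z)^d$, compute
\[
U(\beta',x)=\sum_ja'_j\,\ee(-j\cdot x)\,\widehat f(\beta'-\Sigma^{\mathsf T}j)=\sum_tf(t)\,\ee(-\ip{\beta'}{t})\,\Phi(g(t)-x).
\]
By folding $j$ modulo $M$ and applying an FFT, this takes $\OO(M^dL^d)$ queries and operations per offset.

\emph{Collisions.} Say that $t'\ne t$ \emph{collides} with $t$ if $g(t')$ is within $5\Delta$ of $g(t)$. If $t'-t$ has order $q$, then $\Sigma(t'-t)$ is uniform on the elements of order $q$. Their number is $q^d\prod_{p\mid q}(1-p^{-d})\ge q^d/(L+1)$, where $p$ runs over primes. None of them gives a collision if $5\Delta q<1$, and at most $(15\Delta q)^d$ do otherwise. So a collision has probability $\OO(L/M^d)$.

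Fix $t$, and let $x_t$ be the bucket nearest to $g(t)$. One of the $K$ largest entries collides with $t$ with probability $\OO(KL/M^d)$. Each offset is uniform, so the other colliding entries contribute a sum of mean square $\OO(L\|f_{-K}\|^2/M^d)$ to $U(\beta',x_t)$. The non-colliding entries, and the deviation of $\Phi(g(t)-x_t)$ from $1$, contribute at most $Cn^{-B-2}\|f\|_1\le\zeta/200$. By Markov's inequality and a union bound over the offsets, with probability at least $4/5$,
\begin{equation}\label{eq:bucket}
|U(\beta',x_t)-f(t)\ee(-\ip{\beta'}{t})|\le\zeta/100\qquad\text{for every offset }\beta'.
\end{equation}

\emph{Location.} If \eqref{eq:bucket} holds and $|f(t)|\ge\zeta$, the phase of $U(\beta,x_t)/U(\beta+2^i\mathbf b_j,x_t)$ gives $2^it_j/N$ modulo $1$ to within $1/20$. Using these values in order of increasing $i$ halves the uncertainty in $t_j/N$ at each step, and so determines $t$. Apply this rule to every bucket, and record the results as candidates.

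\emph{Estimation.} Run $CL$ independent rounds. With probability at least $1-n^{-2}$, every $t\in G$ satisfies \eqref{eq:bucket} in more than half of them. For each candidate $t$, let $\widetilde f(t)$ be the median over the rounds of $U(\beta,x_t)\ee(\ip{\beta}{t})$, taken separately for real and imaginary parts. Set $\widetilde f=0$ elsewhere. Then $\|\widetilde f-f\|_\infty\le\zeta$.

Let $A'$ and $A$ index the $K$ largest entries of $\widetilde f$ and of $f$, respectively, and output $f'=\widetilde f\one_{A'}$. Match each $t\in A\setminus A'$ with a distinct $t'\in A'\setminus A$. Then $|f(t)|\le|f(t')|+2\zeta$, so $\|f\one_{G\setminus A'}\|\le\|f_{-K}\|+2\sqrt K\zeta$. Hence
\[
\|f'-f\|\le\|f_{-K}\|+3\sqrt K\zeta=(1+\epsilon)\|f_{-K}\|+n^{-B}\|f\|.
\]
The total cost is $\OO(L^2\cdot M^dL^d)=\OO(\epsilon^{-2}KL^{d+4})$. \qed

\end{document}
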